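\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\bL{\mathbf{L}}
\def\bD{\boldsymbol{\Delta}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\I}{Im}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cum}{Cum}

\title{ASYMPTOTIC EXPANSION OF RESOLVENT CORRELATIONS OF DILUTE WIGNER MATRICES, UNIFORMLY IN THE DILUTION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider real symmetric $n\times n$ Wigner matrices whose entries are kept independently with probability $p/n$. For identically distributed centered weights with finite variance, we prove that the correlation function of the resolvent has an expansion to all orders in $1/n$, with a remainder that is uniform in $0<p\le n$. The same holds for all joint cumulants of linear statistics with Schwartz test functions. For fixed $p$ no moment condition is needed. Under the finite variance condition, the coefficient of $n^{-2}$ in the correlation function has a universal limit as $p\to\infty$.

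When the fourth moment is finite and $p\to\infty$, we find the necessary and sufficient condition for the formula that Ayadi and Khorunzhiy proved for $p$ of order $n^\alpha$, $\alpha>3/5$. If the sixth moment is finite, the condition is $p/\sqrt n\to\infty$.
\end{abstract}

\section{Introduction}

Dilute random matrices connect two classical objects of spectral theory, Wigner matrices and random graphs of bounded average degree. They have the form
\begin{equation}\label{H}
H_{n,p}(i,j)=H_{n,p}(j,i)=p^{-1/2}a(i,j)\,d(i,j),\qquad 1\le i\le j\le n,
\end{equation}
where the weights $a(i,j)$ are centered with variance $(1+\delta_{ij})v^2$, the $d(i,j)$ are Bernoulli variables with mean $p/n$, and all these variables are independent. Write $\tr=n^{-1}\Tr$. When $n,p\to\infty$, the function $g(z)=\tr(H_{n,p}-z)^{-1}$ tends to the Stieltjes transform $w(z)$ of the semicircle law, which solves $w=-(z+v^2w)^{-1}$. For fixed $p$ the limit is described by a random tree \cite{KSV,BL}.

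The fluctuations of $g$ are measured by the correlation function
$$
C_{n,p}(z_1,z_2)=\E\{g(z_1)g(z_2)\}-\E g(z_1)\,\E g(z_2).
$$
Its leading term for $p=n$ was found by Khorunzhy, Khoruzhenko and Pastur \cite{KKP}. Ayadi and Khorunzhiy \cite[Theorem 2.2]{AK} extended it to dilute matrices in the form
\begin{equation}\label{AK}
C_{n,p}(z_1,z_2)=\frac{2v^2}{n^2}\,S+\Big(\frac{2V_4}{np}-\frac{6v^4}{n^2}\Big)T+o(n^{-2}).
\end{equation}
Here $V_r=\E a(1,2)^r$, $w_l=w(z_l)$ and
$$
S=\frac{1}{(1-v^2w_1^2)(1-v^2w_2^2)}\Big(\frac{w_1-w_2}{z_1-z_2}\Big)^2,\qquad
T=\frac{w_1^3w_2^3}{(1-v^2w_1^2)(1-v^2w_2^2)}.
$$
They assume that $p$ is of order $n^\alpha$ with $3/5<\alpha\le1$, that $|\I z_l|\ge 2v+1$, that the third and fifth moments vanish, and that the fourteenth is bounded. They regard the exponent $3/5$ as technical and suggest that longer cumulant expansions would lower it. The term of order $n^{-2}$ matters because $S$ carries the universal singularity $(z_1-z_2)^{-2}$.

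Later work has determined the dominant fluctuation in many regimes. Shcherbina and Tirozzi proved central limit theorems for fixed $p$ \cite{ST1} and for $1\ll p\ll n$ \cite{ST2}. Heavy tails were treated in \cite{BGM,BM}. For $n^\eps\le p\le n^{1-\eps}$ and weights with all moments finite, He \cite{He} obtained central limit theorems down to $|\I z|=n^{-1+\eps}$. At fixed $z$ his result identifies the term of order $(np)^{-1}$. Subleading terms for Wigner matrices were computed by He and Knowles \cite{HK}. Corrections in $1/p$ to the limiting spectral moments of random graphs appear in \cite{EM,HP}. Bulk universality is also known for sparse graphs, see for instance \cite{HLY,HeK}, but it does not give the correlation function to the precision of \eqref{AK}.

Each step of a cumulant expansion gains a power of $p$. No fixed number of steps therefore reaches the order $n^{-2}$ when $p=n^{o(1)}$. To our knowledge, the term of this order has not been obtained rigorously for the resolvent in that range, even for fixed $p$.

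This paper has two purposes. The first is to expand $C_{n,p}$, and all higher cumulants, to every order in $1/n$, uniformly in $0<p\le n$ and at all non-real $z$. For this we assume only that the weights are identically distributed, centered and of finite variance. The second is to determine exactly when \eqref{AK} is true. For weights with a finite sixth moment the critical exponent is $1/2$, and \eqref{AK} fails at and below it.

Our proof uses the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}, which Collins and Nagatsu \cite{CN} applied to cumulants of Gaussian and Haar ensembles. Two obstacles have to be removed. The entries may have no higher moments, so test functions cannot be approximated by polynomials. Also, the method compares all dimensions $n$, whereas the ensemble does not exist for $n<p$.

Section 2 contains the results and the tools. The expansion is proved in Section 3. Section 4 studies its coefficients and the validity of \eqref{AK}. Three auxiliary lemmas are proved in Section 5, and Section 6 concerns the scaling limit.

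\section{Main results and the plan of the proofs}

\subsection{The ensembles and the theorems}

Unless stated otherwise, the off-diagonal weights in \eqref{H} are copies of a variable $a$ and the diagonal ones are copies of $a'$. Their laws do not depend on $n$ or $p$, and
\begin{equation}\label{var}
\E a=\E a'=0,\qquad \E a^2=v^2>0,\qquad \E a'^2=2v^2 .
\end{equation}

We state the expansion for a wider class, related to the L\'evy--Khintchine matrices of Jung \cite{J}. Let $\mathcal E$ be the space of entire functions that are bounded on every horizontal strip. For $\varphi\in\mathcal E$ and $u\in\R$ put
$$
B_u\varphi=\frac{\varphi(u)-\varphi(0)-u\varphi'(0)}{u^2}=\int_0^1(1-y)\varphi''(yu)\,dy .
$$
From now on $\eps=1/200$. For $K\ge1$, let $\cL_K$ be the set of functionals
\begin{equation}\label{LK}
L\varphi=b\varphi'(0)+\int B_u\varphi\;\omega(du)+\int(\varphi(u)-\varphi(0))\,\nu(du),
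\end{equation}
where $b\in[-K,K]$ and $\omega,\nu$ are positive measures on $\R$ with $\omega(\R)\le K$ and $\nu(\R)\le\eps$.

Let $H$ be a real symmetric $n\times n$ matrix with independent entries on and above the diagonal. We say that it has \emph{generator} $\bL=(L,L')$ if
$$
\E\varphi(H(i,j))=\varphi(0)+n^{-1}L_{ij}\varphi,\qquad L_{ij}=L\ \ (i<j),\quad L_{ii}=L'.
$$
Under \eqref{var}, the matrix $H_{n,p}$ has the generator $\bL_p$ given by
\begin{equation}\label{Lp}
L_p=\E\{a^2B_{a/\sqrt p}\},\qquad L_p'=\E\{a'^2B_{a'/\sqrt p}\}.
\end{equation}
This generator does not depend on $n$, and it lies in $\cL_K^2$ with $K=1+2v^2$ for every $p>0$.

For test functions $f_l(x)=\int e^{itx}\hat f_l(dt)$, $l=1,\dots,k$, where the $\hat f_l$ are complex measures, set
$$
[f]_s=\int(1+|t_1|+\dots+|t_k|)^s\prod_l|\hat f_l|(dt_l).
$$
For Schwartz functions all these numbers are finite. For $f_l(x)=(x-z_l)^{-1}$, the formula $(x-z)^{-1}=\pm i\int_0^\infty e^{\mp it(x-z)}dt$, valid for $\pm\I z>0$, gives
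$$
[f]_s\le C\eta^{-k-s},\qquad \eta=\min(1,|\I z_1|,\dots,|\I z_k|).
$$

\begin{theo}\label{T1}
Let $k\ge1$ and $K\ge1$. For $\bL\in\cL_K^2$ and $j\ge k-1$ there are coefficients $c_j(\bL;f)$, multilinear in $f_1,\dots,f_k$ and bounded by $C[f]_{8j}$, with the following property. For all $m\ge k-1$, all $n$, and every $n\times n$ matrix $H$ with generator $\bL$,
\begin{equation}\label{main}
\Big|\Cum_k\big(\tr f_1(H),\dots,\tr f_k(H)\big)-\sum_{j=k-1}^{m-1}\frac{c_j(\bL;f)}{n^j}\Big|\le\frac{C[f]_{8m}}{n^m},
\end{equation}
provided that $[f]_{8m}<\infty$. The constants depend only on $k$, $K$ and on $j$ or $m$.

In particular, under \eqref{var} there are functions $c_j(p)=c_j(p;z_1,z_2)$, independent of $n$, such that
\begin{equation}\label{mainC}
\Big|C_{n,p}(z_1,z_2)-\sum_{j=1}^{m-1}\frac{c_j(p)}{n^j}\Big|\le\frac{C(m,v)}{\eta^2(n\eta^8)^m}
\end{equation}
for all $0<p\le n$ and all $z_1,z_2\in\C\setminus\R$.
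\end{theo}

The hypothesis $\bL\in\cL_K^2$ holds whenever, for some $R$, both a diagonal and an off-diagonal entry $h$ satisfy
$$
n\,\mathbb P(|h|>R)\le\eps,\qquad n\,\E\{h^2;|h|\le R\}\le K,\qquad n\,|\E\{h;|h|\le R\}|\le K.
$$
For fixed $p$ this allows arbitrary laws of $a$ and $a'$, with $K$ depending on $p$ and on the laws. Adjacency matrices of Erd\H os--R\'enyi graphs of constant average degree are an example. Matrices with symmetric $\alpha$-stable entries scaled by $n^{-1/\alpha}$ are also covered, but for them $\bL$, and hence the coefficients, depend on $n$.

The next statement describes $c_j(p)$ for large $p$. Put
\begin{equation}\label{U}
U=\frac{\partial^2}{\partial z_1\partial z_2}\Big[w_1^2w_2^2\Big(\frac{w_1^4}{1-v^2w_1^2}+\frac{w_2^4}{1-v^2w_2^2}+\frac{w_1^2w_2^2}2\Big)\Big].
\end{equation}

\begin{theo}\label{T2}
Assume \eqref{var} and let $z_1,z_2\in\C\setminus\R$.

(a) As $p\to\infty$, each $c_j(p)$ has a limit $c_j(\infty)$ that depends on the weights only through $v$. We have $c_1(\infty)=0$ and $c_2(\infty)=2v^2S-6v^4T$.

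(b) If $\E|a|^N+\E|a'|^N<\infty$ for an integer $N\ge3$, then, uniformly in $p\ge1$ and in $z_1,z_2$,
$$
c_j(p)=\sum_{l=0}^{N-3}c_{j,l}\,p^{-l/2}+O\big(\eta^{-8j-6}(p\eta^6)^{1-N/2}\big).
$$
Here $c_{j,0}=c_j(\infty)$, and $c_{j,l}$ involves only the moments of order at most $l+2$.

(c) If $V_4<\infty$, then as $p\to\infty$
$$
c_1(p)=\frac{2T}{p}\,\E\,\frac{a^4}{(1-a^2w_1^2/p)(1-a^2w_2^2/p)}+\frac{V_4^2}{p^2}\,U+o(p^{-2}).
$$
\end{theo}

Thus, under \eqref{var} alone, and however slowly $p$ tends to infinity,
\begin{equation}\label{allp}
C_{n,p}=\frac{c_1(p)}{n}+\frac{2v^2S-6v^4T}{n^2}+o(n^{-2}).
\end{equation}
Formula \eqref{AK} amounts to replacing $c_1(p)$ by $2V_4T/p$. The last theorem says when this is allowed.

\begin{theo}\label{T3}
Let $n,p\to\infty$ with $p\le n$.

(a) Assume \eqref{var} and $V_4<\infty$. If
\begin{equation}\label{iff}
\frac np\,\E\{a^4\min(1,a^2/p)\}\to0,
\end{equation}
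then \eqref{AK} holds for all $z_1,z_2\in\C\setminus\R$. Conversely, if \eqref{AK} holds whenever $|\I z_1|,|\I z_2|\ge2v+1$, then \eqref{iff} is true.

(b) Let the weights be independent, but not necessarily identically distributed. Suppose that the first five moments of $a(i,j)$ are $0$, $(1+\delta_{ij})v^2$, $0$, $(1+\delta_{ij})^2V_4$, $0$, and that the sixth moments are uniformly bounded. If $p/\sqrt n\to\infty$, then \eqref{AK} holds for all $z_1,z_2\in\C\setminus\R$.
\end{theo}

Part (b) contains Theorem 2.2 of \cite{AK}. Condition \eqref{iff} always implies $p/\sqrt n\to\infty$, and the two are equivalent when $V_6<\infty$. For $p=n^\alpha$ with $1/2<\alpha\le1$, dominated convergence shows that $\E|a|^{2+2/\alpha}<\infty$ is sufficient. If $V_6<\infty$ and $p\sim\beta\sqrt n$, then by Theorem \ref{T2}(c) the term missing from \eqref{AK} is
$$
(\beta n)^{-2}\big[2V_6(w_1^2+w_2^2)T+V_4^2U\big].
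$$

\subsection{Polynomial inequalities and the plan}

Markov's inequality states that a polynomial $P$ of degree at most $q$ satisfies $\sup_I|P'|\le2q^2|I|^{-1}\sup_I|P|$ on every interval $I$. It holds for complex coefficients too, as one sees by multiplying $P$ by a phase and taking the real part. The following consequence is the basic step of \cite{CGTV}. We write $[x^j]P$ for the coefficient of $x^j$.

\begin{lem}\label{poly}
Let $P$ have degree at most $q$, where $q\ge1$, and suppose that $|P(1/n)|\le1$ for all integers $n\ge n_0$. Put $\Theta=2q^2\max(n_0,2q^2)$. Then for all $j,m\ge0$ and $n\ge n_0$,
$$
|[x^j]P|\le\frac{2\Theta^j}{j!},\qquad\Big|P(1/n)-\sum_{j<m}n^{-j}[x^j]P\Big|\le7\Big(\frac\Theta n\Big)^m .
$$
\end{lem}

\begin{proof}
Let $n_1=\max(n_0,2q^2)$ and $I=[0,1/n_1]$. Every point of $I$ is within $1/(2n_1^2)$ of some $1/n$ with $n\ge n_1$. Markov's inequality gives $\sup_I|P|\le1+q^2n_1^{-1}\sup_I|P|$. Hence $\sup_I|P|\le2$ and $\sup_I|P^{(j)}|\le2\Theta^j$. This proves the first bound, and Taylor's formula proves the second for $n\ge n_1$. For $n_0\le n<n_1$ we have $\Theta/n\ge1$, and the left-hand side is at most $1+2e(\Theta/n)^m$.
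\end{proof}

We take the test functions $e^{itx}$ and use $\delta_0+L/n$ in place of the law of an entry for \emph{every} $n$, even when this functional is not positive. An expansion over graphs shows that the resulting moments are close to polynomials in $1/n$ of degree $O(1+t^2)$. We then show that, for $n\ge C(1+t^4)$, the functional $\delta_0+L/n$ is the expectation with respect to a complex random variable that is almost real. This bounds the polynomials independently of $p$, and Lemma \ref{poly} applies. Representing non-positive weights by probability measures in the complex domain is an idea from mathematical physics \cite{Sa,We}. The quantitative version needed here is constructed in Section 3.2.

\section{Proof of Theorem \ref{T1}}

For later use we enlarge $\cL_K$. Given $\tau\ge1$ and complex numbers $\beta_r$, write
\begin{equation}\label{D}
D\varphi=\sum_{r\ge1}\beta_r\frac{\varphi^{(r)}(0)}{r!},\qquad|D|_\tau=\sum_{r\ge1}|\beta_r|\tau^r .
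\end{equation}
Let $\cA_\tau$ be the convex set of all $L+D$ with $L\in\cL_K$ and $|D|_\tau\le\eps$.

Put $\rho=2K/\eps$, and let $\|L\|$ be the supremum of $|L\varphi|$ over those $\varphi\in\mathcal E$ with $|\varphi|\le1$ on the strip $|\I u|\le\rho$. Cauchy's estimates give
\begin{equation}\label{norm}
\|L\|\le K/\rho+K/\rho^2+2\eps+\eps\le4\eps,\qquad L1=0\qquad(L\in\cA_\tau).
\end{equation}
By Cauchy's formula, each such $L$ is integration against a finite complex measure on this strip. Tensor products of these functionals are therefore defined on entire functions that are bounded on products of strips. They obey Fubini's theorem, and their norms are at most the products of the norms.

For a complex symmetric matrix $H$ and real $t$, we have $\|e^{itH}\|\le e^{|t|\,\|\I H\|}$, where $\I H$ is the entrywise imaginary part. So for $t\in\R^k$, $\tau\ge1+\sum_l|t_l|$, $\bL\in\cA_\tau^2$ and every $n\ge1$, we may define
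$$
M_n(\bL;t)=\Big[\bigotimes_{1\le i\le j\le n}(\delta_0+n^{-1}L_{ij})\Big]\prod_{l=1}^k\tr e^{it_lH}.
$$
The factor with index $(i,j)$ acts on the variable $H(i,j)=H(j,i)$. If $\bL$ is the generator of an $n\times n$ random matrix, then $M_n$ is an ordinary expectation.

\subsection{Expansion over graphs}

\begin{lem}\label{graph}
There are polynomials $Q_E(x)=Q_E(x;\bL,t)$, $E\ge0$, of degree less than $E+k$ in $x$, such that for all $n\ge1$
$$
M_n(\bL;t)=\sum_{E\ge0}Q_E(1/n),\qquad|Q_E(1/n)|\le2^{q-E},\qquad q=\lceil C(k,K)\tau^2\rceil .
$$
Each coefficient of $Q_E$ is a norm-continuous homogeneous polynomial of degree $E$ in $\bL$.
\end{lem}

\begin{proof}
Expanding the tensor product and the traces gives
$$
M_n=\sum_{i_1,\dots,i_k}\ \sum_\Gamma n^{-k-|\Gamma|}\,\bL^\Gamma\Phi,\qquad\Phi=\prod_le^{it_lH}(i_l,i_l).
$$
Here $\Gamma$ runs over the sets of edges on $\{1,\dots,n\}$, with loops allowed. The functional $\bL^\Gamma$ applies $L_{ij}$ to the entries in $\Gamma$ and sets the other entries to zero.

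Regard $\Gamma$ as a graph whose vertices are its endpoints and the roots $i_1,\dots,i_k$. If a component contains no root, then $\Phi$ does not depend on its entries, and the term vanishes because $L1=0$. Otherwise the numbers $V$ of vertices and $E$ of edges satisfy $V\le E+k$. Let $\mathcal G(V,E)$ be the set of such rooted graphs with vertex set $\{1,\dots,V\}$. There are $\binom nV$ choices of the vertex set, so the expansion holds with
$$
Q_E(x)=\sum_{V=1}^{E+k}\frac{x^{E+k-V}}{V!}\prod_{r=1}^{V-1}(1-rx)\sum_{\mathcal G(V,E)}\bL^\Gamma\Phi .
$$

On the product of the strips, the Hilbert--Schmidt bound gives $\|\I H\|\le\rho\sqrt{2E}$. By \eqref{norm},
$$
|\bL^\Gamma\Phi|\le(4\eps)^Ee^{\tau\rho\sqrt{2E}}\le(4e\eps)^Ee^{\tau^2\rho^2/2}.
$$
Also $|\mathcal G(V,E)|\le V^{k+2E}/E!$. At $x=1/n$ only the terms with $V\le n$ remain. For them $x\le1/V$, and
$$
\frac{x^{E+k-V}}{V!}\,|\mathcal G(V,E)|\le\frac{V^V}{V!}\,\frac{V^E}{E!}\le e^{2V}.
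$$
Therefore $|Q_E(1/n)|\le2e^{2k+\tau^2\rho^2/2}(4e^3\eps)^E$, and $4e^3\eps<1/2$.
\end{proof}

\subsection{A bound that does not depend on the dilution}

\begin{lem}\label{apriori}
If $\bL\in\cA_\tau^2$ and $n\ge200K^2\tau^4$, then $|M_n(\bL;t)|\le e^4$.
\end{lem}

\begin{proof}
Let $L$ be given by \eqref{LK} and let $|D|_\tau\le\eps$. We first construct a complex random variable $h$ such that, for all $\varphi\in\mathcal E$,
\begin{equation}\label{rep}
\E\varphi(h)=\varphi(0)+\frac{(L+D)\varphi}n,\qquad|\I h|\le\frac1\tau,\qquad\mathbb P(h\notin\R)\le\frac2n .
\end{equation}

Let $\omega_0$ be the restriction of $\omega$ to $|u|\le1/(2\tau)$, and let $\omega_1=\omega-\omega_0$. Then $L$ is also given by \eqref{LK} with the triple $(\tilde b,\omega_0,\tilde\nu)$, where
$$
\tilde b=b-\int u^{-1}\omega_1(du),\qquad\tilde\nu=\nu+u^{-2}\omega_1 .
$$
We have $|\tilde b|\le3K\tau$ and $\tilde\nu(\R)\le5K\tau^2$. We treat the three parts of $L/n$ in turn.

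The jump part moves a mass $\tilde\nu(\R)/n\le1/4$ from $0$ to real points.

For the drift put $y=4\tilde b/n$, so that $|y|\tau\le1/2$. By Taylor's formula, the functional $\varphi\mapsto\tilde b\varphi'(0)/n$ equals $\frac14(\delta_y-\delta_0)+D'$, where $D'$ has the form \eqref{D} and
$$
|D'|_\tau\le(|y|\tau)^2/2\le72K^2\tau^4/n^2 .
$$

For the remaining part put $s=4K/n$. Let $\pi_u$ be the spectral measure of the matrix $\left(\begin{smallmatrix}0&\sqrt s\\ \sqrt s&u\end{smallmatrix}\right)$ at the first basis vector. The generating function of its moments is
$$
\frac{1-u\zeta}{1-u\zeta-s\zeta^2}=1+\frac{s\zeta^2}{1-u\zeta}+\frac{s^2\zeta^4}{(1-u\zeta)(1-u\zeta-s\zeta^2)} .
$$
The middle term corresponds to $sB_u$, since $B_u\varphi=\sum_{r\ge2}u^{r-2}\varphi^{(r)}(0)/r!$. The Taylor coefficients of the last term are dominated by those obtained on replacing $u$ by $|u|$. On the support of $\omega_0$ we have $|u|\tau\le1/2$, and also $s\tau^2\le1/4$. Hence $sB_u=\pi_u-\delta_0+D_u$ with $|D_u|_\tau\le8s^2\tau^4$, and
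$$
\frac1n\int B_u\,\omega_0(du)=\frac1{4K}\int(\pi_u-\delta_0)\,\omega_0(du)+D'',\qquad|D''|_\tau\le\frac{32K^2\tau^4}{n^2}.
$$

Each of the three parts removes a mass of at most $1/4$ from $\delta_0$. Thus
$$
\delta_0+(L+D)/n=\mu+\tilde D/n,\qquad|\tilde D|_\tau\le\eps+104K^2\tau^4/n\le1,
$$
where $\mu$ is a probability measure on $\R$ with $\mu(\{0\})\ge1/4$. If $\tilde\beta_r$ are the coefficients of $\tilde D$, Cauchy's formula gives
$$
2\varphi(0)+\tilde D\varphi=\int_0^{2\pi}\varphi(e^{i\theta}/\tau)\Big(2+2\,{\rm Re}\sum_{r\ge1}\tilde\beta_r\tau^re^{-ir\theta}\Big)\frac{d\theta}{2\pi}.
$$
The density is nonnegative, so it defines a measure $\sigma$ of mass $2$ on the circle $|u|=1/\tau$. Then $\mu-\frac2n\delta_0+\frac1n\sigma$ is a probability measure, and a variable $h$ with this law satisfies \eqref{rep}.

It follows that $M_n=\E\prod_l\tr e^{it_lH}$ for a complex symmetric matrix $H$ with independent entries of this kind. Let $N_i$ be the number of non-real entries in row $i$. Diagonal dominance gives $\pm\I H\le\tau^{-1}{\rm diag}(N_i)$.

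If $(X+X^*)/2\le Y$, then $|\Tr e^X|\le\Tr e^Y$. Indeed, in an orthonormal basis $(\psi_i)$ that makes $X$ triangular, Jensen's inequality gives
$$
|\Tr e^X|\le\sum_ie^{{\rm Re}\langle\psi_i,X\psi_i\rangle}\le\sum_ie^{\langle\psi_i,Y\psi_i\rangle}\le\Tr e^Y .
$$
We apply this to $X=it_lH$. Since $\sum_l|t_l|\le\tau$, H\"older's inequality yields
$$
\prod_l|\tr e^{it_lH}|\le\prod_l\frac1n\sum_ie^{|t_l|N_i/\tau}\le\frac1n\sum_ie^{N_i}.
$$
Finally, $\E e^{N_i}\le(1+2(e-1)/n)^n\le e^4$.
\end{proof}

\subsection{Moments and cumulants}

Let $P=\sum_{E\le q}Q_E$ and $n_0=\lceil200K^2\tau^4\rceil$. By Lemmas \ref{graph} and \ref{apriori}, $|P(1/n)|\le e^4+1$ for $n\ge n_0$. We apply Lemma \ref{poly} to $P$, with $\Theta\le C\tau^8$, and to each $Q_E$, with $\Theta=4(E+k)^4$. This gives
\begin{equation}\label{coef}
|[x^j]P|\le C\tau^{8j},\qquad|[x^j]Q_E|\le C(E+k)^{4j}2^{q-E}.
\end{equation}
Note that $\sum_{E>q}(E+k)^{4j}2^{q-E}\le C\tau^{8j}$. So the series
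\begin{equation}\label{Aj}
A_j(\bL;t)=\sum_{E\ge0}[x^j]Q_E=[x^j]P+\sum_{E>q}[x^j]Q_E
\end{equation}
converges, its sum does not depend on the choice of $\tau$, and $|A_j|\le C\tau^{8j}$. Summing the remainder bounds of Lemma \ref{poly} in the same way, we get for $n\ge n_0$
\begin{equation}\label{Mexp}
\Big|M_n-\sum_{j<m}A_jn^{-j}\Big|\le C(\tau^8/n)^m.
\end{equation}
If $\bL$ is the generator of an $n\times n$ random matrix, then \eqref{Mexp} holds for $n<n_0$ too. In that case $|M_n|\le1$ and $\tau^8/n$ is bounded below.

The joint cumulant of the variables $\tr e^{it_lH}$ is a fixed polynomial in the moments of their subfamilies. Substitute the formal series $\sum_jA_jx^j$ of these moments into this polynomial, and call the result $\sum_jc_j(\bL;t)x^j$. From now on $\tau=1+\sum_l|t_l|$, and we use the same $\tau$ and $q$ for all subfamilies. Then $|c_j(\bL;t)|\le C\tau^{8j}$ on $\cA_\tau^2$.

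The analogue of \eqref{Mexp} holds for the cumulant. For $\tau^8\le n$ it follows by multiplying the expansions. For $\tau^8>n$ each term separately is at most $C(\tau^8/n)^m$. We now define
$$
c_j(\bL;f)=\int c_j(\bL;t)\prod_l\hat f_l(dt_l).
$$
Since cumulants are multilinear, we obtain \eqref{main} with the sum starting at $j=0$. The terms with $j<k-1$ vanish by part (iii) of the next lemma, which is proved in Section 5. This completes the proof of Theorem \ref{T1}.

\begin{lem}\label{reg}
(i) The function $c_j(\cdot\,;t)$ is norm-continuous on $\cA_\tau^2$, and it is analytic along any polynomial map of an open disc into $\cA_\tau^2$. If $\bL+s\bD\in\cA_\tau^2$ for $0\le s\le s_0$, then it is smooth on this segment and
\begin{equation}\label{der}
|\partial_s^lc_j(\bL+s\bD;t)|\le C\tau^{8j+4l}s_0^{-l}.
\end{equation}
For fixed $\bL$ and $s_0$, the derivatives at $s=0$ are continuous in such directions $\bD$, and the first derivative commutes with averaging over them.

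(ii) Suppose that the measures $\omega,\nu$ in both components of $\bL\in\cA_1^2$ have compact support. Then $c_j(\bL;\cdot)$ is entire, and
$$
c_j(\bL;t)=\sum_{m_1,\dots,m_k\ge0}c_j^{\mathbf m}(\bL)\prod_l\frac{(it_l)^{m_l}}{m_l!}.
$$
Here $c_j^{\mathbf m}$ is the coefficient of $n^{-j}$ in the joint cumulant of the $\tr H^{m_l}$, computed with $\bigotimes(\delta_0+L_{ij}/n)$. This identity can be differentiated term by term along a segment joining two such pairs.

(iii) On $\cL_K^2$ we have $c_j=0$ for $j<k-1$. The coefficient $c_{k-1}$ does not depend on $L'$, and it does not change when $L$ is symmetrized under $u\mapsto-u$.
\end{lem}

\section{Correlation function of the resolvent}

In this section $k=2$ and $K=1+2v^2$. We estimate $c_j(\bL_p;t)$ at fixed $t$, with bounds that are polynomial in $\tau$. We then integrate against the measures $\hat f_l$ of the functions $(x-z_l)^{-1}$, and denote this integration by $\langle\cdot\rangle$. Thus $c_j(p)=\langle c_j(\bL_p;t)\rangle$.

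\subsection{Dependence of the coefficients on $p$}

Let $\bL_\infty=(L_\infty,L_\infty')=(v^2B_0,2v^2B_0)$. Since $\|B_u-B_0\|\le C\min(1,|u|)$, formula \eqref{Lp} shows that $\bL_p\to\bL_\infty$ in norm. Lemma \ref{reg}(i) and dominated convergence give $c_j(p)\to c_j(\infty):=\langle c_j(\bL_\infty;t)\rangle$. This is the first assertion of Theorem \ref{T2}(a).

\medskip
\noindent\emph{Proof of Theorem \ref{T2}(b).}
We write the formulas for $L_p$; the diagonal component is treated in the same way. With $u=a/\sqrt p$, we have $L_p=L_\infty+D(p^{-1/2})+R_p$, where
$$
D(\zeta)\varphi=\sum_{r=3}^{N-1}\zeta^{r-2}V_r\frac{\varphi^{(r)}(0)}{r!},\qquad R_p\varphi=p\,\E\Big\{\varphi(u)-\sum_{r=0}^{N-1}u^r\frac{\varphi^{(r)}(0)}{r!}\Big\}.
$$
On the event $|\tau u|\le1/2$, expand $\varphi(u)$ in its Taylor series. On the complement, treat $\varphi(u)-\varphi(0)$ as a jump term. This gives $R_p\varphi=\int(\varphi-\varphi(0))\,d\nu+D\varphi$ with $\nu\ge0$ and
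\begin{equation}\label{size}
\nu(\R)+|D|_\tau\le Cp\,\E|\tau u|^N\le C\tau^Np^{1-N/2}.
\end{equation}
Put $\theta=\tau^3p^{-1/2}$. Because $r\le3(r-2)$ for $r\ge3$, the right-hand side of \eqref{size} is at most $C\theta^{N-2}$. For the same reason $|D(\zeta)|_\tau\le\eps/2$ on a disc $|\zeta|\le c\tau^{-3}$.

Suppose that $\theta$ is smaller than a suitable constant. Then $L_\infty+D(p^{-1/2})+sR_p$ lies in $\cA_\tau$ for $0\le s\le c'\theta^{2-N}$, and this interval contains $1$. By \eqref{der}, removing $R_p$ changes $c_j$ by $O(\tau^{8j+4}\theta^{N-2})$.

The function $\zeta\mapsto c_j(\bL_\infty+\mathbf D(\zeta);t)$ is analytic and bounded by $C\tau^{8j}$ on the disc. Its $l$th Taylor coefficient $c_{j,l}(t)$ is therefore $O(\tau^{8j+3l})$. Computing it term by term in \eqref{Aj} shows that it involves only the moments of order at most $l+2$. Cauchy's estimate of the remainder now gives
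$$
\Big|c_j(\bL_p;t)-\sum_{l=0}^{N-3}c_{j,l}(t)p^{-l/2}\Big|\le C\tau^{8j+4}\theta^{N-2}.
$$
If $\theta$ is bounded below, the same inequality holds because each term separately obeys this bound. Applying $\langle\cdot\rangle$ proves (b). \qed

\subsection{The first two coefficients}

By Lemma \ref{reg}(iii) we may omit $L'$ from the notation for $c_1$. Let $\Delta\varphi=\varphi^{(4)}(0)/24$. The following lemma is proved in Section 5.

\begin{lem}\label{tree}
We have $c_1(L_\infty;t)=0$. Moreover, for $u\in\R$ and $z_1,z_2\in\C\setminus\R$,
\begin{align}
\big\langle\partial_sc_1(L_\infty+s(B_u-B_0);t)|_{s=0}\big\rangle&=\frac{2u^2T}{(1-u^2w_1^2)(1-u^2w_2^2)},\label{first}\\
\big\langle\partial_s^2c_1(L_\infty+s\Delta;t)|_{s=0}\big\rangle&=2U.\label{second}
\end{align}
\end{lem}

\noindent\emph{Proof of Theorem \ref{T2}(c).}
By Lemma \ref{reg}(iii) we may assume that $a$ is symmetric. Put $\Delta_p=p(L_p-L_\infty)$. Then
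$$
\Delta_p\varphi=\E\Big\{a^4\int_0^1\frac{(1-y)^3}6\,\varphi^{(4)}(ya/\sqrt p)\,dy\Big\},
$$
so $\Delta_p\to V_4\Delta$ in norm. By \eqref{size} with $N=4$, we have $L_\infty+s\Delta_p\in\cA_\tau$ for $0\le s\le c\tau^{-4}$. By convexity this also holds for $0\le s\le1/p$.

Apply \eqref{der} on the longer of these two intervals to $h_p(s)=c_1(L_\infty+s\Delta_p;t)$. We get $|h_p^{(l)}|\le C\tau^{8+8l}$, and so
$$
c_1(L_p;t)=h_p(1/p)=\frac{h_p'(0)}p+\frac{h_p''(0)}{2p^2}+O(\tau^{32}p^{-3}).
$$
By Lemma \ref{reg}(i), \eqref{second} and dominated convergence, $\langle h_p''(0)\rangle\to2V_4^2U$.

Next, $L_p-L_\infty=\E\{a^2(B_{a/\sqrt p}-B_0)\}$ is an average of the directions $v^2(B_u-B_0)$, each of which is admissible with $s_0=1$. Hence $\langle h_p'(0)\rangle/p$ is obtained by putting $u=a/\sqrt p$ in \eqref{first}, multiplying by $a^2$ and taking the expectation. This proves (c). \qed

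\medskip
\noindent\emph{End of the proof of Theorem \ref{T2}(a).}
Lemma \ref{tree} gives $c_1(\infty)=0$. To find $c_2(\infty)$, take Gaussian weights and $p=n$. This is the Gaussian Orthogonal Ensemble, for which $n^2C_{n,n}\to2v^2S$ when $|\I z_l|\ge2v+1$ \cite{KKP}. On the other hand, \eqref{mainC} and part (c) with $V_4=3v^4$ give
$$
n^2C_{n,n}=nc_1(n)+c_2(n)+O(1/n)\to6v^4T+c_2(\infty).
$$
So $c_2(\infty)=2v^2S-6v^4T$ in this region. Both sides are analytic on $(\C\setminus\R)^2$, so the identity holds on the whole of this set. \qed

\subsection{Proof of Theorem \ref{T3}}

By \eqref{allp}, formula \eqref{AK} holds at $(z_1,z_2)$ if and only if $n\,r(p)\to0$, where $r(p)=c_1(p)-2V_4T/p$. Put
$$
\gamma(p)=\E\{a^4\min(1,a^2/p)\},\qquad F(x)=\frac1{(1-xw_1^2)(1-xw_2^2)}-1 .
$$
For $p\ge1$ we have $p\gamma(p)\ge\gamma(1)>0$. Theorem \ref{T2}(c) reads
\begin{equation}\label{rp}
p\,r(p)=2T\,\E\{a^4F(a^2/p)\}+\frac{V_4^2U+o(1)}p .
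\end{equation}
Since $w_l$ is not real, $w_l^2\notin[0,\infty)$. Hence $|F(x)|\le C\min(1,x)$ for $x\ge0$, and $|r(p)|\le C\gamma(p)/p$ for large $p$. So \eqref{iff} is sufficient.

For necessity take $z_1=z_2=iy$ with $y$ large. Then $w_l=i\kappa$ with $0<\kappa\le1$ and $\kappa\sim1/y$, and
$$
-F(x)=1-(1+\kappa^2x)^{-2}\ge\tfrac12\kappa^2\min(1,x).
$$
By \eqref{rp},
$$
p\,|r(p)|\ge\gamma(p)\Big(|T|\kappa^2-\frac{V_4^2|U|+o(1)}{\gamma(1)}\Big).
$$
As $y\to\infty$ we have $|T|\kappa^2\sim y^{-8}$, while \eqref{U} gives $U=O(y^{-10})$. Fix $y\ge2v+1$ so large that $|T|\kappa^2>V_4^2|U|/\gamma(1)$. Then $|r(p)|\ge c\gamma(p)/p$ for large $p$, and \eqref{AK} forces \eqref{iff}. This proves (a).

For (b), let $a$ take each of the values $\pm\sqrt{V_4}/v$ with probability $v^4/(2V_4)$, and let it be $0$ otherwise. Let $a'$ have the law of $\sqrt2\,a$. These weights have the prescribed five moments, and they satisfy \eqref{iff} when $p/\sqrt n\to\infty$. So (b) follows from (a) and the next lemma, which is proved in Section 5. \qed

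\begin{lem}\label{swap}
For fixed $z_1,z_2\in\C\setminus\R$, the correlation functions of two arrays of weights that satisfy the moment conditions of Theorem \ref{T3}(b) differ by $O(n^{-1}p^{-2})$.
\end{lem}

\section{Proofs of the auxiliary statements}

\subsection{Proof of Lemma \ref{reg}}

(i) Substitute the last expression of \eqref{Aj} into the definition of $c_j$. This gives $c_j=\sum_\alpha R_\alpha$. Each $R_\alpha$ is a bounded multiple of a product of at most $k$ factors $[x^r]P$ or $[x^r]Q_E$ with $E>q$, whose indices $r$ add up to $j$. These factors are continuous polynomials in $\bL$, of degree at most $q$ and $E$ respectively. By \eqref{coef}, for every $l\ge0$,
$$
\sum_\alpha(1+\deg R_\alpha)^{2l}\sup_{\cA_\tau^2}|R_\alpha|\le C\tau^{8j+4l}.
$$
Thus the series converges uniformly, which gives continuity and analyticity.

On the segment, Markov's inequality gives $|\partial_s^lR_\alpha|\le(2(\deg R_\alpha)^2/s_0)^l\sup|R_\alpha|$. So the differentiated series converges uniformly in $s$ and $\bD$, and \eqref{der} follows. The derivatives of each $R_\alpha$ are continuous in $\bD$. Its first derivative at $0$ is obtained by applying the two components of $\bD$ to fixed functions of $\mathcal E$, so it commutes with averaging. Uniform convergence transfers both properties to $c_j$.

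(ii) For compactly supported measures, \eqref{norm} holds with the strip replaced by a sufficiently large disc $|u|\le R$. On the product of these discs, $\|e^{itH}\|\le e^{|t|R\sqrt{2E}}$ for all complex $t$. The proof of Lemma \ref{graph} then gives
$$
|Q_E(1/n)|\le2^{C(1+|t|^2)-E},\qquad t\in\C^k,
$$
uniformly on the segment under consideration. By Lemma \ref{poly} and Markov's inequality, the series $\sum_E[x^j]Q_E$ and its $s$-derivatives converge locally uniformly in $t$. They can therefore be expanded in $t$ term by term.

Up to the factor $\prod_l i^{m_l}/m_l!$, the coefficient of $\prod_l t_l^{m_l}$ in $\sum_EQ_E$ is the graph expansion of $\prod_l\tr H^{m_l}$. That expansion is finite, since the terms with $E>\sum_lm_l$ vanish. This proves the statement for moments, and hence for cumulants.

(iii) Suppose first that the supports are compact. Write each $\Tr H^{m_l}$ as a sum over closed walks. The functional is a product over the entries, so a $k$-tuple of walks contributes to the cumulant only if the union of the walks is connected. If the union has $V$ vertices and $E$ edges, the contribution of the tuple is $O(n^{-k-E})$, and there are $O(n^V)$ tuples of that shape.

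Now $V\le E+1$, with equality only for a tree without loops. So the cumulant is $O(n^{1-k})$. A closed walk crosses each edge of a tree an even number of times, so the coefficient of $n^{1-k}$ depends only on the numbers $L[u^{2r}]$. By (ii) this proves the claim in the compact case.

In general, restrict $\omega$ and $\nu$ to $[-R,R]$. The functionals converge in norm as $R\to\infty$, and (i) applies. \qed

\subsection{Proof of Lemma \ref{tree}}

Let $\lambda_r=L[u^r]$, with $\lambda_2=v^2$ fixed. We first compute the formal series
$$
\mathcal C=\sum_{\mathbf m}c_1^{\mathbf m}(L)\,z_1^{-m_1-1}z_2^{-m_2-1}.
$$
By the last proof, its coefficients are polynomials in $\lambda_4,\lambda_6,\dots$. To identify them it suffices to consider the matrices \eqref{H} with fixed $p$ and bounded symmetric weights, because their vectors $(\lambda_4,\dots,\lambda_{2r})$ fill a set with nonempty interior for every $r$.

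Let $\ell_z=\log\det(1-H/z)$, regarded as a formal series in $1/z$. Since $\Tr(H-z)^{-1}=-n/z-\partial_z\ell_z$, we have
$$
\mathcal C=\partial_{z_1}\partial_{z_2}\mathcal F,\qquad\mathcal F=\lim_{n\to\infty}n^{-1}\Cov(\ell_{z_1},\ell_{z_2}).
$$

As in \cite[Theorem 2.2]{BGM}, the limit is a sum over the pairs of closed walks that share an edge and whose union is a tree. The intersection of two such walks is a subtree $\Gamma$. Outside $\Gamma$ the walks are disjoint, so their weights factorize. Grouping the pairs by $\Gamma$, we get
\begin{equation}\label{F}
\mathcal F=\sum_\Gamma\frac1{|{\rm Aut}\,\Gamma|}\,L^{\otimes\Gamma}\big[\Psi^\Gamma_{z_1}\Psi^\Gamma_{z_2}\big].
\end{equation}
The sum runs over unlabelled trees with at least one edge. The series $\Psi_z^\Gamma((u_e)_{e\in\Gamma})$ is the weighted count of the tree walks that cover a fixed copy of $\Gamma$. Equivalently, it is the part divisible by $\prod_eu_e$ of
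$$
\lim_{n\to\infty}\big[\E\{\ell_z\mid H_e=u_e,\ e\in\Gamma\}-\E\{\ell_z\mid H_e=0,\ e\in\Gamma\}\big].
$$
In \eqref{F} each edge of $\Gamma$ gives a factor $\lambda_{2r}$ with $r\ge2$. Hence $\mathcal F=0$ for $L=L_\infty$, and $c_1(L_\infty;t)=0$ by Lemma \ref{reg}(ii). For \eqref{first} and \eqref{second}, only the trees with one or two edges matter.

Write $H=H^0+H_\Gamma$, where $H_\Gamma$ contains the entries in $\Gamma$. Then
$$
\ell_z(H)-\ell_z(H^0)=\log\det\big(1+(H^0-z)^{-1}H_\Gamma\big).
$$
In the graph of $H^0$, the neighbourhoods of any fixed radius of the vertices of $\Gamma$ converge to independent Poisson Galton--Watson trees, and their sizes have bounded moments of all orders. So the block of $(H^0-z)^{-1}$ on these vertices converges, in all joint moments of its coefficients, to a diagonal matrix with independent copies of a random series $X(z)$ on the diagonal.

The Schur complement formula gives the usual recursion (cf.\ \cite{BL})
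$$
X\stackrel{d}{=}-(z+\Sigma)^{-1},\qquad\Sigma=\sum_i\xi_i^2X_i .
$$
Here the $X_i$ are independent copies of $X$, and $(\xi_i)$ is an independent Poisson process whose intensity is $p$ times the law of $a/\sqrt p$. The $r$th cumulant of $\Sigma$ is $\lambda_{2r}\E X^r$. With $W=-(z+v^2\E X)^{-1}$, the recursion becomes
$$
X\stackrel d=W\sum_{r\ge0}W^r(\Sigma-\E\Sigma)^r .
$$
Consequently $\E X^r=w^r$ up to terms that contain one of $\lambda_4,\lambda_6,\dots$. If we set $\lambda_6=\lambda_8=\dots=0$, we get $\E X=W+\lambda_4w^5+O(\lambda_4^2)$, that is,
\begin{equation}\label{EX}
\E X=w+\frac{\lambda_4w^5}{1-v^2w^2}+O(\lambda_4^2).
\end{equation}

For a single edge, $\Psi_z=\E\log(1-u^2X_1X_2)$. Its contribution to \eqref{F} is
\begin{equation}\label{edge}
\frac12\sum_{r,r'\ge1}\frac{\lambda_{2r+2r'}}{rr'}\,\big(\E X(z_1)^r\big)^2\big(\E X(z_2)^{r'}\big)^2 .
\end{equation}
In the direction $B_u-B_0$ we have $\lambda_{2r}=su^{2r-2}$ for $r\ge2$. The coefficient of $s$ in $\mathcal F$ is therefore
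$$
\frac1{2u^2}\log(1-u^2w_1^2)\log(1-u^2w_2^2).
$$
Since $w'=w^2/(1-v^2w^2)$, its mixed derivative is the right-hand side of \eqref{first}.

In the direction $\Delta$ we have $\lambda_4=s$, and the higher $\lambda_r$ vanish. For the path with two edges, the lowest term of $\E\log(1-u_1^2X_0X_1-u_2^2X_0X_2)$ that is divisible by $u_1u_2$ is $-u_1^2u_2^2\,\E X^2\,(\E X)^2$. This path contributes $\frac12w_1^4w_2^4$ to the coefficient of $s^2$. By \eqref{EX} and \eqref{edge}, the single edge contributes
$$
w_1^2w_2^2\Big(\frac{w_1^4}{1-v^2w_1^2}+\frac{w_2^4}{1-v^2w_2^2}\Big).
$$
So the coefficient of $s^2$ in $\mathcal C$ is $U$.

It remains to pass from formal series to functions. By Lemma \ref{reg}(ii), each derivative in \eqref{first} and \eqref{second} is an entire function $\sum_{\mathbf m}\gamma_{\mathbf m}\prod_l(it_l)^{m_l}/m_l!$. We have shown that $\sum_{\mathbf m}\gamma_{\mathbf m}z_1^{-m_1-1}z_2^{-m_2-1}$ is the Laurent series at infinity of the asserted right-hand side. Hence $|\gamma_{\mathbf m}|\le CR^{m_1+m_2}$ for some $R$. For $|\I z_l|>R$ we can apply $\langle\cdot\rangle$ term by term, and it sends $(it_l)^{m}/m!$ to $-z_l^{-m-1}$. This proves both identities for such $z_l$. By \eqref{der} their left-hand sides are analytic on $(\C\setminus\R)^2$, as are their right-hand sides. So they hold on each component of this set. \qed

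\subsection{Proof of Lemma \ref{swap}}

We use Lindeberg's method and replace the weights one at a time. It suffices to show that each replacement changes $C_{n,p}$ by $O(n^{-3}p^{-2})$.

Fix an entry $h=H(i,j)$. Let $g_l(u)$ be $g(z_l)$ with this entry set equal to $u\in\R$, and put
$$
\phi(u)=\Cov(g_1(u),g_2(u)),\qquad m_l(u)=\E\{g_l(u)-g_l(0)\}.
$$
Then $C_{n,p}=\E\phi(h)+\E\{m_1(h)m_2(h)\}-\E m_1(h)\,\E m_2(h)$. The old and new laws of $h$ have the same first five moments, and their sixth moments are $O(n^{-1}p^{-2})$. By Taylor's formula it is enough to prove that, uniformly in $u$,
\begin{equation}\label{goal}
m_l^{(r)}(u)=O(n^{-1})\quad(0\le r\le6),\qquad\phi^{(6)}(u)=O(n^{-2}).
\end{equation}

For $r=0$ the first bound follows from eigenvalue interlacing. For $r\ge1$ we have $g_l^{(r)}=Y/n$, where $Y$ is a polynomial in the entries of $G=(H-z_l)^{-1}$ and $G^2$ with indices in $\{i,j\}$. Such a $Y$ is bounded, so the first bound holds. By Leibniz's rule, the second reduces to $\Cov(g,Y)=O(1/n)$, where $g$ is either $g_1(u)$ or $g_2(u)$.

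Let $d_s$ denote the martingale difference obtained by revealing the $s$th row of the upper left $s\times s$ corner. Then $\Cov(g,Y)=\sum_s\E\{d_sg\,d_sY\}$, and interlacing gives $|d_sg|\le C/n$. For $s\notin\{i,j\}$, define $G^{(s)}$ and $Y^{(s)}$ by deleting row and column $s$. Then $\E|d_sY|\le2\E|Y-Y^{(s)}|$.

Let $\xi$ be column $s$ without its diagonal entry. For $x,y\in\{i,j\}$,
$$
G(x,y)-G^{(s)}(x,y)=G(s,s)\,(G^{(s)}\xi)_x(G^{(s)}\xi)_y .
$$
The coordinates of $\xi$ are independent, centered, of variance $v^2/n$, and independent of $G^{(s)}$. So the expected modulus of this difference is at most $v^2n^{-1}|\I z_l|^{-3}$. Cauchy's formula gives a bound of the same order for $G^2=\partial_zG$. Thus $\E|d_sY|\le C/n$ for $s\notin\{i,j\}$, and the remaining one or two terms are bounded. Therefore $\sum_s\E|d_sY|\le C$, which proves \eqref{goal}. \qed

\section{Scaling limit and universality}

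In \cite{AK} the universal singularity is extracted formally, by letting $z_1,z_2$ approach the real axis after the limit $n,p\to\infty$. Our remainders are polynomial in $1/\eta$. The two limits can therefore be taken together, at any growth rate of $p$, once the first term of the expansion has been subtracted.

\begin{cor}
Assume \eqref{var} and $\E|a|^3+\E|a'|^3<\infty$. Fix $|\lambda|<2v$ and $\I\zeta_1>0>\I\zeta_2$, and put $z_l=\lambda+\delta\zeta_l$. If $p\le n$, $\delta\downarrow0$ and $p\,\delta^{46}\to\infty$, then
$$
(n\delta)^2\Big[C_{n,p}(z_1,z_2)-\frac{c_1(p;z_1,z_2)}n\Big]\to-\frac2{(\zeta_1-\zeta_2)^2}.
$$
\end{cor}

\begin{proof}
Use \eqref{mainC} with $m=3$ and Theorem \ref{T2}(b) with $N=3$, $j=2$. The left-hand side equals
$$
\delta^2(2v^2S-6v^4T)+O(\delta^{-23}p^{-1/2}+\delta^{-24}n^{-1}),
$$
and the error tends to zero. We have $vw_1\to e^{i\theta}$ and $vw_2\to e^{-i\theta}$ for some $\theta\in(0,\pi)$. So $T$ stays bounded, $v^2(w_1-w_2)^2\to-4\sin^2\theta$, and $(1-v^2w_1^2)(1-v^2w_2^2)\to4\sin^2\theta$.
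\end{proof}

The exponents of $\eta$ and $\delta$ come mainly from Markov's inequality, and we do not claim that they are optimal. In particular, \eqref{mainC} is an asymptotic expansion only for $\eta\gg n^{-1/8}$. It does not reach the smallest scales that \cite{He} treats at leading order for polynomially growing $p$.

\end{document}
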